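\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}

\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\flad}{f_{\mathtt{lad}}}
\newcommand{\fols}{f_{\mathtt{ols}}}
\newcommand{\fdec}{f_{\mathtt{dec}}}

\title{Computational Barriers to Instance Optimality\\ in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse sensitivity mechanism and its piecewise Laplace refinement release a statistic to $\lambda$ bits of precision whenever changing $O(\lambda/\eps)$ records cannot move it. The sensitivities they use can be hard to compute, but this leaves open whether some other efficient mechanism is equally accurate. We give conditional negative answers for statistics that are public and computable in polynomial time, in the regime where $\lambda/\eps$ grows with the input.

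Unless $\NP\subseteq\BPP$, no efficient mechanism meets this guarantee for one coefficient of least absolute deviations regression, with a public design and several responses per individual, even if the radius $\lambda/\eps$ is inflated by any polylogarithmic factor. The same holds for ordinary least squares, with one row per individual, when stability is measured by deletions. Under the same assumption there are statistics of global sensitivity one for which no efficient mechanism beats the Laplace mechanism by more than a constant factor on all datasets that are stable at such a radius.

Assuming that learning parity with low noise is hard, we construct a statistic for which hardness persists when no change to fewer than half of the records moves it, the largest radius for which this is possible. Under that assumption we also obtain an estimation task that has an efficient robust estimator, yet for which sample-and-aggregate is nearly optimal among efficient private estimators. Hence no general conversion from robustness to privacy preserves both running time and the sample complexity of the inverse sensitivity conversion.
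\end{abstract}

\section{Introduction}\label{sec:intro}

The Laplace mechanism \cite{DMNS06} is efficient whenever the statistic is, but its noise is set by the worst dataset. Much subsequent work has aimed to lower the noise on datasets where the statistic is stable. Smooth sensitivity \cite{NRS07}, propose-test-release \cite{DL09} and the inverse sensitivity mechanism \cite{MT07,AD20} all do so. The error of the last is governed by how far the statistic can move when about $1/\eps$ records change, up to a logarithmic factor in this radius, and Asi and Duchi showed that this is nearly instance optimal. Durfee \cite{Dur25} refined it into a piecewise Laplace mechanism, which becomes a Laplace mechanism on worst-case data.

The cost of this accuracy is computation. The piecewise Laplace mechanism needs the largest and smallest values of the statistic at every distance from the input, and these envelopes can be intractable. Durfee therefore proposes replacing them with cheaper bounds, of which the global sensitivity is the crudest. This leads to a basic question.
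\begin{quote}
\emph{If a statistic can be computed in polynomial time, how much of its instance-optimal accuracy can be achieved privately in polynomial time?}
\end{quote}
We show, under complexity assumptions, that the answer can be essentially none. Our lower bounds concern the release of a single number. They apply to every efficient mechanism, including one designed for the particular statistic.

\subsection{Our techniques}\label{subsec:techniques}

Hardness of the envelopes does not answer the question. Let $f(\xx)=1$ if $\xx$ has even parity and satisfies a given formula, and let $f(\xx)=0$ otherwise. The envelopes of $f$ are NP-hard to compute. However, $f$ vanishes on every stable dataset, so the mechanism that always outputs $0$ is accurate on all of them. A mechanism need not know whether its input is stable.

Our reductions instead use the privacy guarantee itself as a certificate. From a constraint satisfaction instance we build distributions $\cD_0$ and $\cD_1$ on datasets, both of which can be sampled without a solution. If the instance is far from satisfiable, every sample from $\cD_t$ is highly stable and has value $t$, so an accurate mechanism tells the distributions apart. If the instance is satisfiable, a solution turns a sample from $\cD_0$ into a sample from $\cD_1$ by changing far fewer than $1/\eps$ records. The reduction never finds these nearby pairs, but a private mechanism must respect them, so it cannot tell the distributions apart. Measuring its accuracy decides the instance.

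The difficulty is that the statistic must be efficient and yet withstand every small corruption in the first case. In coding terms, we need an efficient decoder for a family of codes whose distance is hard to approximate. We split $t$ into additive shares, one for each way of satisfying a constraint, and give copies of each share to several individuals. The soundness of label cover implies that, for most constraints, a small coalition holds a majority of the copies of no share. We show that least absolute deviations regression then recovers $t$ exactly.

To reach the largest radius we use a random linear code, in which a word of low weight can be planted undetectably. Gaussian elimination corrects erasures in such a code, but it does not correct errors. We therefore attach tags that make only one symbol valid at each position, so that every error becomes an erasure. In the planted version all symbols are valid, and a pseudorandom generator hides the difference.

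Several ingredients are borrowed. The privacy step is a packing argument \cite{HT10} applied to a coupling. The linear system we use for least squares is that of Arora, Babai, Stern and Sweedyk \cite{ABSS97}. Hirahara \cite{Hir22} combined secret sharing with PCPs to prove hardness of learning. Planting a light word in a random code goes back to Alekhnovich \cite{Ale03}. Our tags use a generator in the manner of Naor's commitments \cite{Nao91}, and the use of authentication to assist decoding appears in \cite{MPSW05}.

\subsection{Previous methodology}\label{subsec:previous}

Nissim, Raskhodnikova and Smith \cite{NRS07} observed that sensitivities can be intractable, and Moitra and Rohatgi \cite{MR23} proved hardness of auditing the stability of least squares. As the example above shows, results of this kind limit particular implementations only.

Another line of work evaluates the statistic on subsets of the input and measures accuracy by stability under deletions \cite{FDY22,LRSS25}. Lower bounds on the number of evaluations are proved in \cite{LRSS25,SS25,BLMS26}, and these are the results closest to ours. They are unconditional, but they treat the statistic as an oracle. They do not constrain a mechanism that knows the statistic, which is the setting of \cite{AD20,Dur25}.

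Inverse sensitivity also converts robust estimators into private ones \cite{AUZ23,HKMN23}. Hopkins, Kamath, Majid and Narayanan made the conversion efficient for certain sum-of-squares estimators. Asi, Ullman and Zakynthinou asked whether a black-box conversion can always preserve efficiency.

Computational lower bounds for privacy are known for synthetic data \cite{DNRRV09,UV11}, for coresets \cite{GGKKKM26}, and for a cryptographic task that separates statistical from computational privacy \cite{BCV16}. Georgiev and Hopkins \cite{GH22} derive hardness of private estimation from hardness of robust estimation, an approach also used in \cite{CDMM26}. That route is unavailable here, since our statistics are both efficient and robust.

\subsection{Our results}\label{subsec:results}

Consider a statistic with values in $[0,2^\lambda-1]$. We ask only that a mechanism have error below $1/2$, with probability $2/3$, on datasets where no change to $K$ records moves the statistic. Without a limit on computation, $K=5\lambda/\eps$ suffices under pure privacy. All our lower bounds allow $(\eps,\eps2^{-\lambda})$-differential privacy, which for $\lambda=1$ permits $\delta=\eps/2$. Below, $N$ is the input length.

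In Section~\ref{sec:regression} we show that $K=(\log N)^C\lambda/\eps$ cannot be achieved efficiently for any constant $C$, unless $\NP\subseteq\BPP$. The statistic is one coefficient of least absolute deviations regression, with a public design and several responses per individual. The same holds for least squares with one row per individual and stability under deletions. One may fix either $\lambda=1$ or $\eps=1$, with the other parameter part of the input.

In Section~\ref{sec:optimality} we give two results that are tight. Unless $\NP\subseteq\BPP$, and with $\eps$ part of the input, there are statistics of global sensitivity one for which every efficient mechanism has error $\Omega(1/\eps)$ on some dataset that is stable at radius $(\log N)^C/\eps$. This matches the Laplace mechanism. Next, if learning parity with noise rate $n^{\gamma-1}$ is hard, there is a statistic of $n$ records for which even $K=\lceil n/2\rceil-1$ cannot be achieved efficiently once $\lambda/\eps\ge12000\,n^\gamma$. At the next radius a constant mechanism works.

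In Section~\ref{sec:extensions} we use the same parity assumption to construct a task with an efficient robust estimator that needs $O(n)$ samples. It can be solved privately with $O(n+\lambda/\eps)$ samples, while efficient private estimators need $\Omega(n^{1-\gamma}\lambda/\eps)$. This answers the question of \cite{AUZ23} negatively, even for conversions that are not black-box. We also show, under the randomized exponential time hypothesis, that least squares with several rows per individual and stability under deletions admits no running time $T(1/\eps)N^{o(1/\eps)}$ when the radius depends only on $\eps$.

\section{Preliminaries}\label{sec:prelim}

A dataset is a tuple with one record per individual, and $d(\xx,\xx')$ is the number of records in which two datasets differ.

\begin{definition}[\cite{DMNS06,DKMMN06}]
A mechanism $M$ is $(\eps,\delta)$-DP if $\Pr[M(\xx')\in I]\le e^\eps\Pr[M(\xx)\in I]+\delta$ for every measurable set $I$ whenever $d(\xx,\xx')\le1$. It is $\eps$-DP if this holds with $\delta=0$.
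\end{definition}

Iterating the definition gives group privacy: if $d(\xx,\xx')\le s$, then
\begin{equation}\label{eq:group}
\Pr[M(\xx')\in I]\le e^{\eps s}\big(\Pr[M(\xx)\in I]+s\delta\big).
\end{equation}

\begin{definition}
The local modulus of a statistic $f$ is $\omega_f(\xx;K)=\sup\{|f(\xx')-f(\xx)|:d(\xx,\xx')\le K\}$. A dataset $\xx$ is \emph{$K$-stable} if $\omega_f(\xx;K)=0$. If $f$ is also defined when records are missing, then $\xx$ is \emph{$K$-deletion-stable} if deleting any set of at most $K$ records leaves $f$ unchanged.
\end{definition}

\begin{definition}
Let $f$ take values in $[0,2^\lambda-1]$ for an integer $\lambda\ge1$. A mechanism $M$ is \emph{$K$-accurate} if $\Pr[|M(\xx)-f(\xx)|<1/2]\ge2/3$ for every $K$-stable $\xx$. It is \emph{$K$-deletion-accurate} if this holds for every $K$-deletion-stable $\xx$.
\end{definition}

This requirement is weak. It follows from any guarantee that the error is at most $\Lambda\cdot\omega_f(\xx;K)+1/3$ with probability $2/3$, however large the factor $\Lambda$ is. The smoothed inverse sensitivity mechanism of \cite{AD20} meets it at a small radius, as does the smoothed piecewise Laplace mechanism. We recall the argument in a form that covers both notions of stability.

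\begin{proposition}\label{prop:upper}
Let $f$ take values in an interval of length $R$, let $0<\rho\le R$, and put $q=(R/\rho)e^{-\eps K/2}$. There is an $\eps$-DP mechanism whose error exceeds $\rho$ with probability at most $q/(1+q)$ on every $K$-stable dataset. The same holds for $K$-deletion-stable datasets. In particular, both kinds of accuracy are achievable with $K=5\lambda/\eps$.
\end{proposition}

\begin{proof}
Let $H$ be the set of stable datasets of the chosen kind. Two members of $H$ at distance at most $K$ have the same value. For deletion stability, this is seen by deleting the records in which they differ. Let $\ell(y;\xx)$ be the smaller of $K$ and the distance from $\xx$ to $\{\xx'\in H:|f(\xx')-y|\le\rho\}$. This score has sensitivity one, so sampling from the interval with density proportional to $e^{-\eps\ell(y;\xx)/2}$ is $\eps$-DP \cite{MT07}.

For $\xx\in H$ the score is $0$ within $\rho$ of $f(\xx)$ and is $K$ elsewhere. The odds of failure are thus at most $q$. With $\rho=1/3$, $R\le2^\lambda$ and $K=5\lambda/\eps$, we have $q\le3(2e^{-5/2})^\lambda<1/2$.
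\end{proof}

An \emph{efficient mechanism} for a family of statistics is a single randomized algorithm. It receives a public description of the statistic, the public parameters $\eps$ and $\lambda$, and a dataset whose records have a public bit length. It must be private for each fixed public input. Its running time is polynomial in $\lambda$, $1/\eps$ and the total bit length $N$ of the description and dataset.

All our lower bounds use privacy only through the next lemma. Call a family of distributions $(\cD_t)$ on datasets \emph{$s$-close} if there is an index $t_0$ such that each $\cD_t$ can be coupled with $\cD_{t_0}$ so that the two datasets are within distance $s$ with probability at least $0.99$.

\begin{lemma}\label{lem:packing}
Let $(\cD_t)$ be an $s$-close family of $2^\lambda$ distributions with $s\le\lambda/(20\eps)$, and let $(I_t)$ be disjoint sets of outputs. Draw $t$ uniformly and then $\xx\sim\cD_t$. Every $(\eps,\eps2^{-\lambda})$-DP mechanism $M$ satisfies $\Pr[M(\xx)\in I_t]\le0.57$.
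\end{lemma}

\begin{proof}
Applying \eqref{eq:group} under the coupling gives
\[
\Pr_{\xx\sim\cD_t}[M(\xx)\in I_t]\le e^{\eps s}\Big(\Pr_{\xx\sim\cD_{t_0}}[M(\xx)\in I_t]+s\eps2^{-\lambda}\Big)+0.01.
\]
The probabilities on the right sum to at most one over $t$. The average of the left side is therefore at most
$2^{-\lambda}e^{\eps s}(1+\eps s)+0.01\le(e^{1/10}/2)^\lambda+0.01<0.57$.
\end{proof}

\section{Hardness for Regression}\label{sec:regression}

This section proves NP-hardness for two standard statistics. We first describe the distributions used by the reduction, and then construct a design matrix for each statistic.

A \emph{design} is a public rational matrix $A$ with $p$ columns, together with an assignment of its rows to individuals. An individual's record consists of the responses in their rows, and $y$ denotes the vector of all responses. Let $\flad$ be the first coordinate of a minimizer of $\|y-A\beta\|_1$ over $\beta\in\mathbb R^p$, and let $\fols$ be the first coordinate of a minimizer of $\|y-A\beta\|_2$. We clip both to $[0,2^\lambda-1]$. Deleting an individual removes their rows. Minimizers can be found in polynomial time, and our results hold for every rule that breaks ties among them.

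\begin{theorem}\label{thm:regression}
Assume $\NP\not\subseteq\BPP$. Fix $C\ge1$ and let $K=(\log N)^C\lambda/\eps$. No efficient $(\eps,\eps2^{-\lambda})$-DP mechanism is
\begin{enumerate}
\item[(a)] $K$-accurate for $\flad$ on all designs with entries in $\{-1,0,1\}$, where an individual may own several rows, or
\item[(b)] $K$-deletion-accurate for $\fols$ on all designs with one row per individual.
\end{enumerate}
Both statements hold if $\lambda=1$ is fixed and $\eps$ is part of the input, and also if $\eps=1$ is fixed and $\lambda$ is part of the input. If $\NP$ has no randomized quasi-polynomial time algorithms, then $(\log N)^C$ can be replaced by $2^{(\log N)^{1-\gamma}}$ for any fixed $\gamma\in(0,1)$.
\end{theorem}

\subsection{Construction through label cover}\label{subsec:construction}

Our datasets will be noiseless. Let $Q$ be the smallest power of two that is at least $100p2^\lambda$. For $t\in\{0,\dots,2^\lambda-1\}$, let $\cD_t$ be the distribution of $y=A\beta$, where $\beta_1=t$ and $\beta_2,\dots,\beta_p$ are independent and uniform in $\{1,\dots,Q\}$. It can be sampled in polynomial time.

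\begin{definition}
A design is \emph{$s$-shiftable} if there is a vector $w\in\{0,1\}^p$ with $w_1=1$ such that $Aw$ vanishes outside the rows of at most $s$ individuals.
\end{definition}

\begin{lemma}\label{lem:shift}
If the design is $s$-shiftable, then the family $(\cD_t)$ is $s$-close.
\end{lemma}

\begin{proof}
Draw $\beta$ as in $\cD_0$. The datasets $A\beta$ and $A(\beta+tw)$ differ in at most $s$ records. The law of $\beta+tw$ is within total variation distance $pt/Q\le0.01$ of the law of the coefficients in $\cD_t$. A maximal coupling of these two laws gives the claim.
\end{proof}

A \emph{label cover} instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling $a:U\to\Sigma$, $b:V\to\Gamma$ satisfies $e=(u,v)$ if $\pi_e(a(u))=b(v)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling. We write $L$ for its description length, with the maps given as tables.

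\begin{proposition}[\cite{MR10,DS14,Raz98}]\label{prop:lc}
For every constant $c>0$ it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $(\log L)^{-c}$. For every $\gamma\in(0,1)$, the same holds with $2^{-(\log L)^{1-\gamma}}$ in place of $(\log L)^{-c}$ under quasi-polynomial time reductions.
\end{proposition}

Call one side of the graph \emph{balanced} if all its degrees lie in $[D,2D]$ for some $D$.

\begin{fact}\label{fact:balance}
Either chosen side can be made balanced in polynomial time, in such a way that value $1$ is preserved and the value at most doubles.
\end{fact}

\begin{proof}
Replace each vertex of degree $k$ on that side by $k$ copies. Attach each of its edges to every copy with multiplicity $\lceil|E|/k\rceil$. The degree of each copy and the total multiplicity of each original edge then lie in $[|E|,2|E|]$. Once the other side is labeled, all copies of a vertex have a common best label. So some optimal labeling of the new instance comes from a labeling of the old one, and both claims follow.
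\end{proof}

\subsection{Least absolute deviations}\label{subsec:lad}

Take an instance in which $V$ is balanced. We use a parameter $\theta$ and shares $r_{u,a}$ for $(u,a)\in U\times\Sigma$, subject to
\begin{equation}\label{eq:shares}
\sum_{a\in\Sigma}r_{u,a}=\theta\qquad\text{for every }u\in U.
\end{equation}
Eliminating one share for each $u$ leaves an unconstrained coefficient vector $\beta$, whose first coordinate is $\theta$. The individuals are the pairs in $V\times\Gamma$. For each edge $e=(u,v)$ and each $a\in\Sigma$ there is a row with fitted value $r_{u,a}$ and response $y_{e,a}$. It belongs to individual $(v,\pi_e(a))$. All entries of this design lie in $\{-1,0,1\}$.

\begin{lemma}\label{lem:lad_complete}
If the instance has value $1$, then this design is $|V|$-shiftable.
\end{lemma}

\begin{proof}
Let $(a,b)$ satisfy every edge. Set $\theta=1$, set $r_{u,a(u)}=1$ for every $u$, and set all other shares to zero. A row with nonzero fitted value has the form $(e,a(u))$ with $e=(u,v)$. It belongs to $(v,\pi_e(a(u)))=(v,b(v))$.
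\end{proof}

For the other direction we bound how many copies of one share a coalition can own. For $S\subseteq V\times\Gamma$, put $S_v=\{b:(v,b)\in S\}$ and
\[
c_u(S)=\max_{a\in\Sigma}\big|\{e=(u,v)\in E:\pi_e(a)\in S_v\}\big|.
\]

\begin{lemma}\label{lem:coalition}
If the value is at most $\sigma$ and $|S|\le|V|/(200\sigma)$, then $\sum_u c_u(S)\le|E|/5$.
\end{lemma}

\begin{proof}
Give each $u$ a label $a(u)$ that attains the maximum. Call $e=(u,v)$ \emph{hit} if $\pi_e(a(u))\in S_v$, so that $\sum_uc_u(S)$ is the number of hit edges. Label each $v$ with a uniform element of $S_v$, or arbitrarily if $S_v$ is empty.

A hit edge with $|S_v|\le1/(10\sigma)$ is satisfied with probability at least $10\sigma$. The expected number of satisfied edges is at most $\sigma|E|$, so there are at most $|E|/10$ such edges. At most $10\sigma|S|\le|V|/20$ vertices have $|S_v|>1/(10\sigma)$. They meet at most $2D|V|/20\le|E|/10$ edges.
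\end{proof}

\begin{lemma}\label{lem:lad_sound}
Suppose the value is at most $\sigma$. If $y$ differs from $A\beta^*$ in the records of at most $|V|/(200\sigma)$ individuals, then every minimizer of $\|y-A\beta\|_1$ has first coordinate $\beta_1^*$.
\end{lemma}

\begin{proof}
By subtracting $A\beta^*$ we may assume $\beta^*=0$. Let $S$ be the set of changed individuals, so all other responses are zero, and write $c_u=c_u(S)$. Define
\[
\phi_{u,a}(z)=\sum_{e\ni u}|y_{e,a}-z|
\qquad\text{and}\qquad
\Phi_u(\theta)=\min\Big\{\sum_a\phi_{u,a}(r_{u,a}):\sum_ar_{u,a}=\theta\Big\}.
\]
The first coordinate of a minimizer of $\|y-A\beta\|_1$ minimizes $\sum_u\Phi_u$. We claim that
\begin{equation}\label{eq:slope}
\Phi_u(\theta)-\Phi_u(0)\ge(\deg u-4c_u)|\theta|.
\end{equation}

Case 1: $2c_u\le\deg u$. At most $c_u$ of the responses in $\phi_{u,a}$ are nonzero, so
$\phi_{u,a}(z)\ge\phi_{u,a}(0)+(\deg u-2c_u)|z|$. Sum this over $a$. Since $\sum_a|r_{u,a}|\ge|\theta|$ and $\sum_a\phi_{u,a}(0)\ge\Phi_u(0)$, we obtain \eqref{eq:slope}.

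Case 2: $2c_u>\deg u$. A change in $\theta$ can be absorbed by a single share, so $\Phi_u$ is $(\deg u)$-Lipschitz. The left side of \eqref{eq:slope} is then at least $-(\deg u)|\theta|\ge(\deg u-4c_u)|\theta|$.

Summing \eqref{eq:slope} and applying Lemma~\ref{lem:coalition} gives $\sum_u\Phi_u(\theta)-\sum_u\Phi_u(0)\ge|E||\theta|/5$. Thus $\theta=0$ is the only minimizer.
\end{proof}

\subsection{Least squares}\label{subsec:ols}

Now take an instance in which $U$ is balanced. Following \cite{ABSS97}, let $W$ be the space of real vectors $(\theta,r)$ that satisfy \eqref{eq:shares} and the following condition. For every $v\in V$ and $b\in\Gamma$, the sum
\begin{equation}\label{eq:marginal}
\sum_{a:\pi_e(a)=b}r_{u,a}
\end{equation}
is the same for all edges $e=(u,v)$ at $v$. A labeling that satisfies every edge gives the point of $W$ with $\theta=1$ and $r_{u,a}=\mathbf 1[a=a(u)]$. If $\theta$ vanishes on all of $W$, the reduction can therefore reject immediately.

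Otherwise, Gaussian elimination finds a subset of the coordinates, starting with $\theta$, that parametrizes $W$. These form the coefficient vector $\beta$. Each $r_{u,a}$ is a rational linear function of $\beta$ of polynomial bit length. We make it the single row of an individual $(u,a)$.

\begin{lemma}\label{lem:ols}
If the instance has value $1$, then this design is $|U|$-shiftable. If it has value at most $\sigma$, and fewer than $|U|/(2\sigma)$ rows are deleted from $y=A\beta^*$, then every least squares solution has first coordinate $\beta_1^*$.
\end{lemma}

\begin{proof}
The point of $W$ given by a satisfying labeling has coordinates in $\{0,1\}$ and exactly $|U|$ nonzero shares. This proves the first claim.

For the second, take $(\theta,r)\in W$ with $\theta\ne0$, and let $S_u=\{a:r_{u,a}\ne0\}$. At each $v$ the sums \eqref{eq:marginal} add up to $\theta$, so one of them is nonzero, say for the label $b(v)$. Every edge $e=(u,v)$ then has some $a\in S_u$ with $\pi_e(a)=b(v)$. Labeling each $u$ uniformly from $S_u$ and applying Jensen's inequality gives
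\[
\sigma\ge\frac1{|E|}\sum_{e=(u,v)}\frac1{|S_u|}
\ge\frac{|E|}{\sum_u(\deg u)|S_u|}
\ge\frac{|U|}{2\sum_u|S_u|}.
\]
Hence $A\beta$ has at least $|U|/(2\sigma)$ nonzero entries whenever $\beta_1\ne0$. A least squares solution $\hat\beta$ fits the remaining rows exactly, because $\beta^*$ does. So $A(\hat\beta-\beta^*)$ is supported on the deleted rows, which forces $\hat\beta_1=\beta_1^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
Suppose $M$ is such a mechanism. Take an instance from Proposition~\ref{prop:lc} with $c=C+1$ and apply Fact~\ref{fact:balance}, so that its value is either $1$ or at most $\sigma=2(\log L)^{-C-1}$. For (a), build the design of Section~\ref{subsec:lad} and put $s=|V|$. For (b), build the design of Section~\ref{subsec:ols} and put $s=|U|$.

Choose $(\lambda,\eps)$ to be $(1,1/(20s))$ or $(20s,1)$, according to which parameter is fixed. In both cases $\lambda/\eps=20s$ and $N\le\poly(L)$. For large $L$ we therefore have
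\[
K=20s(\log N)^C\le s/(200\sigma).
\]
Draw $t$ uniformly, draw $y\sim\cD_t$, and call the trial a success if $|M(y)-t|<1/2$.

If the value is at most $\sigma$, then Lemma~\ref{lem:lad_sound} or Lemma~\ref{lem:ols} shows that $y$ is stable in the required sense and that the statistic equals $t$. The trial succeeds with probability at least $2/3$. If the value is $1$, the design is $s$-shiftable. By Lemmas~\ref{lem:shift} and~\ref{lem:packing}, the trial succeeds with probability at most $0.57$. A constant number of trials distinguishes these cases, so $\NP\subseteq\BPP$.

The last claim follows in the same way from the second part of Proposition~\ref{prop:lc}, applied with $\gamma/2$.
\end{proof}

\section{Optimality}\label{sec:optimality}

We next prove two lower bounds that are matched by simple mechanisms. The first shows that the Laplace mechanism can be optimal in polynomial time, up to a constant factor, even on stable datasets. The second extends hardness to the largest possible radius under a cryptographic assumption.

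\subsection{Comparison to the Laplace mechanism}\label{subsec:laplace}

For a statistic of global sensitivity one, the Laplace mechanism has error at most $(\ln3)/\eps$ with probability $2/3$ on every dataset. One might hope that cheap bounds on the envelopes always recover part of the gap between this and the instance-optimal error.

\begin{theorem}\label{thm:laplace}
Assume $\NP\not\subseteq\BPP$. There is a family of polynomial-time statistics of global sensitivity at most one with the following property for every fixed $C\ge1$. No efficient $(\eps,\eps/2)$-DP mechanism, with $\eps$ part of the input, satisfies
\[
\Pr\Big[|M(\xx)-f(\xx)|<\frac1{160\eps}\Big]\ge\frac23
\]
for every $f$ in the family and every $\big((\log N)^C/\eps\big)$-stable dataset $\xx$.
\end{theorem}

The statistics below have range of length at most $N$. For $C\ge2$, Proposition~\ref{prop:upper} thus gives error $N^{-\omega(1)}$ on the same datasets.

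\begin{proof}
Take a label cover instance in which the degrees of $V$ lie in $[D,2D]$. Use the individuals and responses of Section~\ref{subsec:lad}, but restrict each $y_{e,a}$ to $\{-1,1\}$. For $u\in U$, define $m_u\in\mathbb R^\Sigma$ by $m_{u,a}=\sum_{e\ni u}y_{e,a}$. For $m\in\mathbb R^\Sigma$ let
\[
\psi(m)=\Big(\prod_a\operatorname{sign}(m_a)\Big)\min_a|m_a|.
\]
On each closed orthant, $\psi$ equals $\min_a|m_a|$ or its negative. Splitting a segment where it crosses between orthants shows that $\psi$ is $1$-Lipschitz in the $\ell_\infty$ norm. Put $F=\sum_u\psi(m_u)$, and let $f$ be $F/(4D)$ clipped to $[-|V|/8,|V|/8]$.

Changing individual $(v,b)$ moves $m_u$ in $\ell_\infty$ by at most twice the number of edges between $u$ and $v$. It therefore moves $F$ by at most $2\deg v\le4D$, so $f$ has global sensitivity at most one for every instance.

For $t\in\{-1,1\}$, define $\cD_t$ as follows. Independently for each $u$, draw $(r_{u,a})_a$ uniformly from the sign vectors with product $t$. Set $y_{e,a}=r_{u,a}$ for $e\ni u$. Such a dataset has $F=t|E|$.

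Suppose the value is at most $\sigma$. Changing a set $S$ of at most $|V|/(200\sigma)$ individuals moves each $m_u$ by at most $2c_u(S)$. By Lemma~\ref{lem:coalition}, the changed dataset has $tF\ge3|E|/5\ge D|V|/2$, so $f$ remains equal to $t|V|/8$. Every sample from $\cD_t$ is thus stable at radius $|V|/(200\sigma)$.

Suppose instead that $(a,b)$ satisfies every edge. Negating $r_{u,a(u)}$ for every $u$ maps $\cD_1$ to $\cD_{-1}$ and changes only the individuals $(v,b(v))$. The two distributions are then $|V|$-close.

Take $\eps=1/(20|V|)$, so that $1/(160\eps)=|V|/8$, and choose $\sigma$ as in the proof of Theorem~\ref{thm:regression}. In the first case, a mechanism with the stated accuracy has an output of sign $t$ with probability at least $2/3$. In the second case, Lemma~\ref{lem:packing} with $\lambda=1$ bounds this probability by $0.57$ for uniform $t$. This again gives $\NP\subseteq\BPP$.
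\end{proof}

\subsection{Hardness at the largest radius}\label{subsec:lpn}

Any two datasets of $n$ records are within distance $\lceil n/2\rceil$ of a common dataset. All $\lceil n/2\rceil$-stable datasets therefore share one value, and a constant mechanism is accurate on them. We show that lowering the radius by one can make the task intractable.

\begin{definition}
For $\gamma\in(0,1)$, the assumption $\LPN_\gamma$ is as follows. Let $A\in\F_2^{6n\times n}$, $z\in\F_2^n$ and $h\in\F_2^{6n}$ be uniform, and let $e\in\F_2^{6n}$ have independent Bernoulli entries of mean $n^{\gamma-1}$. Then no polynomial-size circuits distinguish $(A,Az+e)$ from $(A,h)$ with non-negligible advantage.
\end{definition}

This is decisional learning parity with noise, with linearly many samples. The case $\gamma=1/2$ is the noise regime of \cite{Ale03}, and the assumption becomes stronger as $\gamma$ decreases. The two distributions are statistically far apart, so the assumption yields a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{2n}$ \cite{Gol90,HILL99}. Whenever we use $\LPN_\gamma$, we take $\eps\le1$ and let $\lambda$ and $1/\eps$ be polynomially bounded functions of $n$.

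\begin{theorem}\label{thm:lpn}
Assume $\LPN_\gamma$. There is a symmetric polynomial-time statistic $\fdec$, with records of $\poly(n,\lambda)$ bits and values in $\{0,\dots,2^\lambda-1\}$, such that the following holds. If $\lambda/\eps\ge12000\,n^\gamma$, then every efficient $(\eps,\eps2^{-\lambda})$-DP mechanism fails to be $(\lceil n/2\rceil-1)$-accurate for $\fdec$ on datasets of $n$ records, for all large $n$.
\end{theorem}

We first define the statistic. Divide the $6n$ rows into $n$ blocks of six, and use a subscript $i$ for block $i$. A \emph{header} $H$ consists of a matrix $A\in\F_2^{6n\times n}$, a vector $h\in\F_2^{6n}$, and tags $Y_{i,l,c}\in\{0,1\}^{2n}$ for $i\in[n]$, $l\in[\lambda]$ and $c\in\F_2^6$. A record has the form $(H,i,\xi_1,\dots,\xi_\lambda)$, with an index $i\in[n]$ and seeds $\xi_l\in\{0,1\}^n$. On any list of records, $\fdec$ is computed as follows.
\begin{enumerate}
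\item If no header occurs in more than half of the records, return $0$. Otherwise use that header.
\item For each $l\in[\lambda]$, form a linear system in an unknown $z\in\F_2^n$. Include the equation $A_iz=c$ whenever some record with index $i$ has $G(\xi_l)=Y_{i,l,c}$.
\item Return the integer whose $l$th bit is $0$ if system $l$ has a solution, and $1$ otherwise.
\end{enumerate}

Next we generate records that encode an integer $t$ with bits $t_1,\dots,t_\lambda$. Draw $A$, $h$, vectors $z^1,\dots,z^\lambda\in\F_2^n$ and seeds $\xi_{i,l}$ uniformly, and put
\[
c^l=Az^l+t_lh.
\]
Set $Y_{i,l,c}=G(\xi_{i,l})$ for $c=c^l_i$. Draw all other tags uniformly, and call them \emph{decoys}. The $i$th record is $x_i=(H,i,\xi_{i,1},\dots,\xi_{i,\lambda})$. We call the encoding $(x_1,\dots,x_n)$ \emph{good} if no decoy lies in the image of $G$, and no vector $Az+h$ vanishes on more than $n/2$ blocks.

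\begin{lemma}\label{lem:good}
The encoding is good with probability $1-o(1)$. Suppose it is good, and consider any list of records in which more than half are copies of members of $\{x_1,\dots,x_n\}$. If these copies include more than $n/2$ distinct indices, then $\fdec$ returns $t$.
\end{lemma}

\begin{proof}
A union bound shows that some decoy lies in the image of $G$ with probability at most $64n\lambda2^{-n}$. For fixed $z$ the vector $Az+h$ is uniform, so it vanishes on a fixed set of more than $n/2$ blocks with probability at most $2^{-3n}$. There are at most $2^{2n}$ choices of $z$ and the set. This proves the first claim.

For the second, the majority header is $H$. No seed matches a decoy, so every equation in system $l$ has the form $A_iz=c_i^l$, whatever the other records contain. Such equations are present for more than $n/2$ indices. If $t_l=0$, then $z^l$ solves them. If $t_l=1$, a solution $z$ would make $A(z+z^l)+h$ vanish on more than $n/2$ blocks, so there is none.
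\end{proof}

\begin{lemma}\label{lem:hybrid}
Assume $\LPN_\gamma$, and let $m\le n^{1-\gamma}\lambda/(12000\eps)$. Encode a uniform $t$, and choose indices $i_1,\dots,i_m$ that are either fixed or independent and uniform. Every efficient $(\eps,\eps2^{-\lambda})$-DP mechanism $M$ satisfies
\[
\Pr\big[|M(x_{i_1},\dots,x_{i_m})-t|<1/2\big]\le0.57+o(1).
\]
\end{lemma}

\begin{proof}
The whole experiment, including the test for success, runs in polynomial time. We modify it twice.

First, replace every decoy by the image under $G$ of a fresh seed. By pseudorandomness and a hybrid over the polynomially many decoys, the success probability changes negligibly. The new experiment can be described as follows. Draw an independent seed $\xi_{i,l,c}$ for every tag, set $Y_{i,l,c}=G(\xi_{i,l,c})$, and give record $i$ the seeds $\xi_{i,l,c_i^l}$. The header no longer depends on $t$ or on the vectors $z^l$.

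Second, replace the uniform vector $h$ by $Az+e$. The experiment uses only $A$ and $h$, so by $\LPN_\gamma$ the success probability again changes negligibly. We now have
\[
c^l=A\tilde z^l+t_le,\qquad\text{where }\tilde z^l=z^l+t_lz.
\]
For each $t$, the vectors $\tilde z^l$ are uniform and independent of $A$, $z$, $e$ and the seeds. Couple the datasets for $t$ and for $0$ by using the same $A$, $z$, $e$, seeds, indices and vectors $\tilde z^l$. Their headers agree, and their $j$th records differ only if block $i_j$ of $e$ is nonzero.

The expected distance is thus at most $6n^{\gamma-1}m$. By Markov's inequality, the resulting distributions are $s$-close for $s=600n^{\gamma-1}m\le\lambda/(20\eps)$. Lemma~\ref{lem:packing} bounds the success probability in the last experiment by $0.57$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
By Lemma~\ref{lem:good}, a good encoding of $t$ is $(\lceil n/2\rceil-1)$-stable and has value $t$. An accurate mechanism would therefore succeed on $(x_1,\dots,x_n)$ with probability at least $2/3-o(1)$. This contradicts Lemma~\ref{lem:hybrid} with $m=n$ and $i_j=j$.
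\end{proof}

\section{Extensions}\label{sec:extensions}

We finish by transferring the last construction to independent samples, and by bounding the running time when $1/\eps$ grows slowly.

\subsection{Robustness without efficient privacy}\label{subsec:robust}

An estimator that tolerates a constant fraction of corrupted samples can be made private at an additive cost of $O(\lambda/\eps)$ samples \cite{AUZ23,HKMN23}. Sample-and-aggregate \cite{NRS07} is efficient, but it multiplies the sample size by $O(\lambda/\eps)$. The next theorem shows that the multiplicative cost can be nearly unavoidable.

Let $\cP_n$ consist of the uniform distributions on the $n$ records of a good encoding. For $P\in\cP_n$ let $t(P)$ be the encoded integer, which is well defined by Lemma~\ref{lem:good}. An estimator \emph{succeeds} if, for every $P\in\cP_n$, it outputs $t(P)$ with probability at least $2/3$ from independent samples.

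\begin{theorem}\label{thm:robust}
Assume $\LPN_\gamma$. The following hold for large $n$.
\begin{enumerate}
\item[(a)] Let $0\le\eta<1/2$ and draw $m\ge n/(1/2-\eta)^2$ samples from any $P\in\cP_n$. With probability at least $1-e^{-n}$, the polynomial-time estimator $\fdec$ returns $t(P)$ under every replacement of at most $\eta m$ samples.
\item[(b)] Some $\eps$-DP estimator succeeds with $O(n+\lambda/\eps)$ samples, and sample-and-aggregate succeeds efficiently with $O(n\lambda/\eps)$ samples.
\item[(c)] Every efficient $(\eps,\eps2^{-\lambda})$-DP estimator that succeeds needs more than $n^{1-\gamma}\lambda/(12000\eps)$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
By Hoeffding's inequality, a fixed set of at most $n/2$ indices receives at least $(1-\eta)m$ samples with probability at most $\exp(-2(1/2-\eta)^2m)\le e^{-2n}$. There are at most $2^n$ such sets. So with probability at least $1-e^{-n}$, any $(1-\eta)m$ or more of the samples include more than $n/2$ indices. Lemma~\ref{lem:good} then gives (a).

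For (b), take $\eta=1/4$ and $m\ge\max\{16n,40\lambda/\eps\}$. By (a), the sample is $(m/4)$-stable with value $t(P)$, except with probability $e^{-n}$. Apply Proposition~\ref{prop:upper} with $\rho=1/3$ and round the output. This fails with probability at most $3(2e^{-5})^\lambda<0.05$ on a stable sample.

For sample-and-aggregate, evaluate $\fdec$ on $\lceil10\lambda/\eps\rceil$ disjoint groups of $16n$ samples. All results equal $t(P)$ with probability $1-o(1)$. The exponential mechanism on the vote counts then errs with probability at most $(2e^{-5})^\lambda$. It is efficient because all values without votes have the same weight.

For (c), a random encoding is good with probability $1-o(1)$. An estimator that succeeds with fewer samples would therefore contradict Lemma~\ref{lem:hybrid} with uniform indices.
\end{proof}

For example, take $\eps=1$ and $\lambda=n$. Efficient robust estimation and inefficient pure private estimation each need $O(n)$ samples, while efficient pure private estimation needs $\Omega(n^{2-\gamma})$. The same gap holds for a single bit under $(\eps,\eps/2)$-DP when $\eps=1/n$. Part (c) is a statement about the task, so it applies however a conversion makes use of the robust estimator.

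\subsection{Computational cost for moderate privacy}\label{subsec:eth}

Some growth of $\lambda/\eps$ is needed in our results. After rounding the statistic to a grid, the mechanisms of \cite{LRSS25} are $O(\lambda/\eps)$-deletion-accurate and take $n^{O(\lambda/\eps)}$ evaluations on $n$ records. For $\lambda=1$, we show that this linear dependence of the exponent on $1/\eps$ is necessary even for least squares.

We use the following result of Karthik, Laekhanukit and Manurangsi. The randomized exponential time hypothesis states that 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $2^{c\nu}$, for some $c>0$. Their proof is a gap reduction, so it applies to randomized algorithms under this form of the hypothesis.

\begin{proposition}[\cite{KLM19}]\label{prop:domset}
Assume the randomized exponential time hypothesis, and let $g$ and $T$ be computable functions with $g(k)\ge k$. No randomized algorithm running in time $T(k)\nu^{o(k)}$ distinguishes graphs on $\nu$ vertices that have a dominating set of size at most $k$ from those that have none of size at most $g(k)$.
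\end{proposition}

\begin{theorem}\label{thm:eth}
Assume the randomized exponential time hypothesis, let $g$ and $T$ be as above, and fix $\lambda=1$. No $(\eps,\eps/2)$-DP mechanism running in time $T(1/\eps)N^{o(1/\eps)}$ is $g(1/\eps)$-deletion-accurate for $\fols$ on all designs, where an individual may own several rows.
\end{theorem}

\begin{proof}
Given a graph, let $B(v)$ consist of $v$ and its neighbors. Use shares $r_{j,v}$ for $j\in B(v)$, subject to $\sum_{j\in B(v)}r_{j,v}=\theta$ for every $v$, and eliminate each $r_{v,v}$. The individuals are the vertices. Individual $j$ owns one row with fitted value $r_{j,v}$ for each $v\in B(j)$.

Suppose there is a dominating set of size at most $k$. Choose a member $j(v)\in B(v)$ of it for each $v$. Setting $\theta=1$, $r_{j(v),v}=1$ and all other shares to zero shows that the design is $k$-shiftable.

Suppose instead that no dominating set has size at most $g(20k)$. After deleting at most that many individuals, some $B(v)$ is untouched. Its rows determine $\theta$ in every exact fit, so every noiseless dataset is $g(20k)$-deletion-stable.

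Take $\eps=1/(20k)$ and run the trials from the proof of Theorem~\ref{thm:regression}. They distinguish the two cases in time $O(T(20k))\,\nu^{o(k)}$, since $N\le\poly(\nu)$. This contradicts Proposition~\ref{prop:domset}.
\end{proof}

\section*{Future Directions}

Assuming only $\NP\not\subseteq\BPP$, we rule out polylogarithmic inflation of the radius. Reaching the largest radius required a cryptographic assumption and a statistic built for the purpose. It would be interesting to prove a polynomial gap for regression. Our reductions would give one from label cover with polynomially small soundness. We also do not know whether least absolute deviations remains hard when each individual contributes a single response.

Our results concern worst-case families, and they do not affect statistics such as the median whose envelopes are easy to compute. Each of our constructions hides whether a dataset is stable, whereas the efficient conversions of \cite{HKMN23} rely on certificates of robustness. It remains open to identify the weakest kind of certificate that makes instance-optimal accuracy achievable in polynomial time.

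\end{document}
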